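\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}\newcommand{\K}{\mathbb K}
\newcommand{\T}{\mathbb T}\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}\newcommand{\eps}{\varepsilon}
\newcommand{\SRF}{\mathrm{SRF}}\newcommand{\md}{\mathrm{md}}
\renewcommand{\Re}{\operatorname{Re}}\renewcommand{\hat}{\widehat}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{Super-resolution Limit of Multi-snapshot Spectral Estimation under Unknown Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers multi-snapshot spectral estimation when every snapshot has its own unknown translation as well as unknown amplitudes. We treat one clump of $\lambda$ point sources in dimension $d$, observed by a fixed and sufficiently large array in Gaussian noise of fixed known variance. The amplitudes are bounded and satisfy a positivity condition on mixed moments, which covers positive intensities and independent random phases. For large $\lambda$, almost every shape of the clump and a large Super-Resolution Factor (SRF), we prove that the local minimax error in recovering the support up to translation from $L\gtrsim\SRF^{2\alpha}$ snapshots lies, up to constants, between $\SRF^{\alpha-1}/\sqrt L$ and $\SRF^{\beta-1}/\sqrt L$. Both $\alpha$ and $\beta$ equal $(1+o(1))\lambda^{1/d}\ln\lambda$ as $\lambda\to\infty$. The logarithm is the cost of drift, and on the line it makes the exponent superlinear in the number of sources. The lower bound covers all estimators and already holds for drifts that are an arbitrarily small fixed fraction of the source spacing. The upper bound is attained by a method of moments, which needs no initial guess once $L\gtrsim\SRF^{5\beta}$. The proofs connect super-resolution with sets that contain translates of many configurations.
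\end{abstract}

\section{Introduction}

\subsection{Problem formulation and motivation}

Let $\Omega=\{\omega_j\}_{j=1}^\lambda$ be a set of point sources in $\T^d=(\R/\Z)^d$, and let $\phi(\omega)$ be the vector with entries $e^{-2\pi\ii k\cdot\omega}$ for $k\in\{0,\dots,M-1\}^d$. We observe $L$ snapshots
\begin{equation}\label{eq:model}
y_\ell=\sum_{j=1}^\lambda x_{\ell,j}\,\phi(\omega_j+s_\ell)+e_\ell,\qquad \ell=1,\dots,L.
\end{equation}
Here $e_\ell$ is noise. The amplitudes $x_\ell\in\K^\lambda$, where $\K=\R$ or $\C$, and the \emph{drifts} $s_\ell\in\T^d$ are deterministic and unknown. Such data arise when a specimen moves during fluctuation microscopy \cite{sofi}, or when the pointing of an array varies between snapshots. Only the support up to translation can be recovered, so we measure the error by
\[
\md_0(\hat\Omega,\Omega):=\min_{s\in\T^d}\min_{\pi}\max_j\|\hat\omega_{\pi(j)}+s-\omega_j\|_{\T^d},
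\]
where $\pi$ is a permutation and $\|\cdot\|_{\T^d}$ is the wrap-around maximum norm.

The sources form one clump, $\Omega=\eps\theta$, with \emph{shape} $\theta\in(\R^d)^\lambda$ and small scale $\eps$. If $\Delta$ is their minimum separation, then
\[
\SRF:=\frac1{(M-1)\Delta}\asymp\frac1\eps .
\]

Li, Zhu, Gao and Liao \cite{LZGL} analyzed \eqref{eq:model} with $d=1$ and no drift. For small noise they obtained the error $\SRF^{\lambda-1}/\sqrt L$ for ESPRIT, with a matching Cram\'er-Rao bound. They regard a time-independent support as statistically necessary, since snapshots of a changing support need not be related. Drift is the simplest violation of this hypothesis, and it defeats subspace methods: the snapshots no longer share a $\lambda$-dimensional signal space. Aligning them first is not an option either, because at a fixed noise level one snapshot cannot locate the clump to within its own diameter.

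We therefore ask: \emph{do additional snapshots still give super-resolution when the support drifts, and at what cost in SRF?}

\subsection{Main results}

The noise is Gaussian with fixed variance, $M$ is fixed, and $\eps\to0$. The conditions on $M$ and on the amplitudes are given in Assumption \ref{as:main}.
\begin{enumerate}[(a)]
\item For large $\lambda$ and almost every shape, a method of moments has root mean square error
\[
\lesssim\SRF^{\beta-1}/\sqrt L,\qquad \beta=(1+o(1))\lambda^{1/d}\ln\lambda,
\]
whatever the drifts are (Theorem \ref{thm:upper}). A local version of the estimator does this for every $L$ above a constant. A global version does it for $L\gtrsim\SRF^{5\beta}$.
\item For almost every shape and $L\gtrsim\SRF^{2\alpha}$, every estimator has error
\[
\gtrsim\SRF^{\alpha-1}/\sqrt L,\qquad \alpha=(1+o(1))\lambda^{1/d}\ln\lambda,
\]
somewhere in each small neighborhood of that shape and of any bounded amplitude sequence (Theorems \ref{thm:lower} and \ref{thm:free}). This persists if the drifts are a small fixed fraction of $\Delta$, or if they are known to be independent and uniform.
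\item Hence the local minimax exponent is determined, including its leading constant (Theorem \ref{thm:main}). Without drift, the exponent at the same noise level is at most $2d\lambda^{1/d}+1$, provided the amplitude covariance has nonzero row sums (Section \ref{sec:versus}).
\end{enumerate}

\subsection{Comparison and connection to other works}

For a fixed support on the line, the analysis in \cite{LZGL} was followed by \cite{yang}, and recently by Huang and Liu \cite{HL}, who obtain the error $\SRF^{\lambda-1}/\sqrt L$ under a weaker condition on $L$. Single-snapshot limits are established in \cite{BGY,LA}, and multi-illumination limits in \cite{LYS}. These exponents are all linear in $\lambda$. For a generic clump in dimension $d$, the conditioning of the Fourier matrix has an exponent of order $\lambda^{1/d}$ \cite{DB}. Moving sources are treated in \cite{AARW,LAdyn}, where the motion follows a parametric law. Here the drifts of different snapshots are unrelated.

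Model \eqref{eq:model} is also a multi-reference alignment problem. Estimation from shift-invariant moments, and lower bounds by moment matching, are standard in that field \cite{BNR,PWBRS} and for mixtures \cite{WY}; we use both ideas. Heterogeneous, undersampled and sparse variants appear in \cite{BBLS,BJLSS,GR}. Those works mainly concern large noise and one signal or finitely many. In our regime the sources collide and the amplitudes change with every snapshot. The difficulty is then set by the order in $\eps$ at which moments carry information, and moments of every degree must be accounted for. To our knowledge, the SRF exponent of this problem has not been determined before.

Our lower bound uses a weighted variant of the universal sets of Alon, Bukh and Sudakov \cite{ABS}, and Lemma \ref{lem:univ} adapts their random construction. Combining such sets with polynomial vanishing is in the spirit of Dvir \cite{dvir}. The redundancy count in Section \ref{pf:anchor} resembles algebraic shifting \cite{kalai}. Reading off a location with a squared Lagrange polynomial is a familiar device in the analysis of Prony systems; compare \cite{BGY,LA}.

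\subsection{Organization}

Section \ref{sec:as} states the assumptions, and Section \ref{sec:mom} defines the estimator. Its stability is analyzed in Section \ref{sec:stab} and converted into a super-resolution bound in Section \ref{sec:super}. Section \ref{sec:lower} gives the lower bound and the minimax theorem. Section \ref{sec:versus} compares drifting and fixed supports. The proofs are collected in Section \ref{sec:proofs}.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the maximum norm, and $|t|=t_1+\dots+t_d$ for $t\in\Z_{\ge0}^d$. Constants $c,C$, and those implicit in $\lesssim$, may depend on everything except $\eps$, $L$ and the unknown parameters within the neighborhood considered. The symbol $o(1)$ refers to $\lambda\to\infty$ with $d$ fixed. In Sections \ref{pf:anchor} and \ref{pf:free}, constants depend only on $d$.

\section{Assumptions and moment tensors}\label{sec:as}

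Throughout, we set
\[
\eta:=(\ln\lambda)^{-1/4},\quad r:=\Big\lceil\frac{(1+4\eta)\ln\lambda}{d}\Big\rceil,\quad m:=2\lambda^2 .
\]
The role of the amplitude covariance matrix is played by a symmetric tensor of order $r+2$. For $a,j\in[\lambda]$ and $z\in[\lambda]^r$, let
\[
T(x)_{a,z,j}:=\frac1L\sum_{\ell=1}^L x_{\ell,a}\,x_{\ell,j}\prod_{i=1}^r x_{\ell,z_i}\cdot\Big(\sum_{n=1}^\lambda \overline{x_{\ell,n}}\Big)^{r+2}.
\]

\begin{assumption}\label{as:main}
(Model assumptions)
\begin{enumerate}[(a)]
\item $M\ge(r+1)m$.
\item The noise entries are independent $CN(0,\nu^2)$, with $\nu>0$ fixed and known.
\item There is a bounded reference sequence $x^\circ_1,x^\circ_2,\ldots\in\K^\lambda$ such that $T(x^\circ)\to T^\circ$ as $L\to\infty$, and every entry of $T^\circ$ has positive real part.
\end{enumerate}
\end{assumption}

Part (c) holds for a constant positive vector. It holds almost surely for i.i.d.\ bounded nonnegative vectors whose entries are all positive with positive probability. It also holds almost surely for i.i.d.\ vectors with bounded, independent, circularly symmetric, nonzero entries; then each entry of $T^\circ$ is a positive multiple of a product of even absolute moments. Some condition of this type is needed. If only one source is active in each snapshot, the drift erases the shape.

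For a reference shape $\theta^\circ$ and $\delta>0$, let $\mathcal N_\delta$ consist of all $(\theta,x,s)$ with
\[
\|\theta-\theta^\circ\|\le\delta,\qquad \|x_\ell-x^\circ_\ell\|\le\delta\ \text{ for all }\ell,
\]
and arbitrary drifts. The \emph{local minimax risk} is
\[
\mathcal R(\eps,L):=\inf_{\hat\Omega}\ \sup_{\mathcal N_\delta}\ \E\big(\md_0(\hat\Omega,\eps\theta)^2\big).
\]

\section{Invariant moments and their empirical estimation}\label{sec:mom}

\subsection{The difference measure}

Drift does not change differences of source locations. We write
\[
\xi_\theta(a,z):=(\theta_{z_1}-\theta_a,\dots,\theta_{z_r}-\theta_a)\in(\R^d)^r
\]
and call $a$ the \emph{base} of this point.

\begin{definition}
The \emph{difference measure} $\rho_{\theta,T}$ is the complex measure on $(\R^d)^r\times\R^d$ that places the mass $T_{a,z,j}$ at the point $(\xi_\theta(a,z),\,\theta_j-\theta_a)$, for every $(a,z,j)$. Its Fourier transform is denoted by $\mathcal F\rho_{\theta,T}$.
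\end{definition}

Let $K=(r+1)(m-1)(1,\dots,1)\in\Z^d$. For $\kappa=(\kappa_1,\dots,\kappa_{r+1})$ with each $\kappa_i\in\{0,\dots,m-1\}^d$, define a monomial in the entries $y_k$ of one snapshot,
\[
W_\kappa(y):=y_{K-\sum_i\kappa_i}\prod_{i=1}^{r+1}y_{\kappa_i}\cdot\overline{y_K}\;\overline{y_0}^{\,r+1}.
\]
With $D=\sum_k\partial^2/\partial y_k\partial\overline{y_k}$, its debiased average is
\[
\hat W_\kappa:=\frac1L\sum_{\ell=1}^L\big(e^{-\nu^2D}W_\kappa\big)(y_\ell).
\]

\begin{lemma}\label{lem:mom}
Under Assumption \ref{as:main}, uniformly over $\mathcal N_\delta$, there is a tensor $T^\eps=T(x)+O(\eps)$ such that
\[
\E\hat W_\kappa=\mathcal F\rho_{\theta,T^\eps}(\eps\kappa)\quad\text{for all }\kappa .
\]
Moreover, $\zeta:=\max_\kappa|\hat W_\kappa-\E\hat W_\kappa|$ satisfies $\E\zeta^{2n}\le C_nL^{-n}$ for every $n\ge1$.
\end{lemma}

\subsection{The moment estimator}

Fix $A$ so large that $T^\circ$ is interior to
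\[
\mathcal T:=\{T:\ |T_{a,z,j}|\le A,\ \Re T_{a,z,j}\ge1/A\ \text{ for all }a,z,j\}.
\]
The \emph{moment estimator} chooses $\hat\Omega$ and $\hat T\in\mathcal T$ to minimize
\[
\max_\kappa\big|\hat W_\kappa-\mathcal F\rho_{\hat\Omega,\hat T}(\kappa)\big| .
\]
The \emph{local} version searches over $\hat\Omega=\eps\hat\theta$ with $\|\hat\theta-\theta^\circ\|\le\delta$. The \emph{global} version searches over all $\hat\Omega$ with $\|\hat\Omega\|\le1/50$, and uses neither $\eps$ nor $\theta^\circ$. In both cases we write $\hat\Omega=\eps\hat\theta$. Whenever $(\eps\theta,T^\eps)$ is feasible, the minimizer satisfies
\begin{equation}\label{eq:fit}
\max_\kappa\big|\mathcal F\rho_{\hat\theta,\hat T}(\eps\kappa)-\mathcal F\rho_{\theta,T}(\eps\kappa)\big|\le2\zeta
\end{equation}
with $T=T^\eps$. The next lemma converts degree into SRF.

\begin{lemma}\label{lem:poly}
Suppose $\eps\le1$, $\|\eps\theta\|,\|\eps\hat\theta\|\le1/50$, and \eqref{eq:fit} holds. Then every polynomial $F$ of degree at most $w$ satisfies
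\[
\Big|\int F\,d\rho_{\hat\theta,\hat T}-\int F\,d\rho_{\theta,T}\Big|\le C\eps^{-w}\zeta,
\]
where $C$ depends only on $d$, $\lambda$, $w$ and a bound for the coefficients of $F$.
\end{lemma}

\section{Stability of the moment estimator}\label{sec:stab}

If one source served as a marker, all others could be located relative to it. We obtain the same effect from a polynomial that sees only the differences based at the first source.

\begin{definition}\label{def:anchor}
An \emph{anchor system} of degrees $(b,g)$ for $(\theta,T)$ consists of real polynomials $B_2,\dots,B_\lambda$ on $(\R^d)^r$ of degree at most $b$, and real polynomials $p_1,\dots,p_\lambda$ on $\R^d$ of degree at most $g$, such that:
\begin{enumerate}[(i)]
\item $p_j(\theta_j)=1$, and $p_j(\theta_n)=0$ for $n\ne j$;
\item $B_j$ and $\nabla B_j$ vanish at $\xi_\theta(a,z)$ for all $a\ne1$ and all $z$;
\item $J_j:=\sum_zT_{1,z,j}B_j(\xi_\theta(1,z))\ne0$ for $2\le j\le\lambda$.
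\end{enumerate}
\end{definition}

Anchors are used only in the analysis; the estimator does not compute them.

\begin{theorem}\label{thm:stab}
In the setting of Lemma \ref{lem:poly}, let $T,\hat T\in\mathcal T$, and let $(\theta,T)$ have an anchor system of degrees $(b,g)$. Put $\beta=b+2g+1$. There are $c,C>0$ such that
\[
\md_0(\eps\hat\theta,\eps\theta)\le C\eps^{1-\beta}\zeta
\]
in each of the following cases.
\begin{enumerate}[(a)]
\item \underline{Local regime.} $\|\hat\theta-\theta\|\le c$.
\item \underline{Global regime.} $\zeta\le c\,\eps^{2\beta}$.
\end{enumerate}
The constants depend only on $d,\lambda,b,g,A$, upper bounds for $\|\theta\|$ and the coefficients of the anchor system, and a lower bound for $\min_j|J_j|$.
\end{theorem}

\section{Super-resolution under drift}\label{sec:super}

The main work in the upper bound is to find anchors of low degree.

\begin{theorem}\label{thm:anchor}
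For $\lambda$ sufficiently large in terms of $d$, there are integers $b=(1+o(1))\lambda^{1/d}\ln\lambda$ and $g\le d\lambda^{1/d}$ with the following property. Let $T^\circ$ be a symmetric tensor with no zero entry. For almost every $\theta^\circ$, all pairs $(\theta,T)$ near $(\theta^\circ,T^\circ)$ have an anchor system of degrees $(b,g)$ that depends continuously on $\theta$ and not on $T$.
\end{theorem}

From now on, $\beta:=b+2g+1=(1+o(1))\lambda^{1/d}\ln\lambda$.

\begin{theorem}\label{thm:upper}
Let $\lambda$ be sufficiently large in terms of $d$, and let Assumption \ref{as:main} hold. For almost every $\theta^\circ$ and all sufficiently small $\delta>0$, there are $C,\eps_0,L_0$ such that for $\eps<\eps_0$ and $L\ge L_0$,
\[
\sup_{\mathcal N_\delta}\E\big(\md_0(\hat\Omega,\eps\theta)^2\big)\le C\eps^2\min\Big(1,\frac{\eps^{-2\beta}}L\Big).
\]
This holds for the local moment estimator. It holds for the global one if, in addition, $L\ge\eps^{-5\beta}$.
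\end{theorem}

\section{Minimax lower bound}\label{sec:lower}

\subsection{A lower bound from moment matching}

For $q\in\Z_{\ge0}^d\setminus\{0\}$ and $\sigma\in\R^d$, define
\[
\mu_q(\theta,x,\sigma):=\sum_{j=1}^\lambda x_j(\theta_j+\sigma)^q .
\]
We form polynomials in the real coordinates of these numbers: in $\mu_q$ if $\K=\R$, and in its real and imaginary parts if $\K=\C$. Each coordinate of $\mu_q$ has \emph{weight} $|q|$. Weights add under multiplication, and the weight of a polynomial is the largest weight of its monomials.

\begin{definition}
A shape $\theta$ is \emph{$w$-free} if no nonzero polynomial of weight at most $w$ vanishes for all $\sigma\in\R^d$ and all $x\in\K^\lambda$ with $\sum_jx_j=0$.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $\lambda\ge2$, let $\theta^\circ$ be a $w$-free shape with distinct points, let $x^\circ$ be any bounded sequence, and let Assumption \ref{as:main}(b) hold. For every $M$ and $\delta>0$ there are $c,\eps_0>0$ such that for $\eps<\eps_0$ and all $L$,
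\[
\mathcal R(\eps,L)\ge c\,\eps^2\min\Big(1,\frac{\eps^{-2(w+1)}}L\Big).
\]
The bound remains true if the drifts are restricted by $\|s_\ell\|\le\delta\eps$. It also remains true if they are i.i.d.\ uniform on $\T^d$.
\end{theorem}

\subsection{Universal sets}

\begin{definition}
A set $\Gamma\subset\Z^d$ is \emph{$w$-universal} if it contains a translate of $X\cup\{0\}$ for every $X\subset\Z_{\ge0}^d$ with $\sum_{t\in X}|t|\le w$. Let $\alpha-1$ be the largest $w$ for which there is a $w$-universal set with at most $\lambda$ elements.
\end{definition}

\begin{theorem}\label{thm:free}
Almost every shape is $(\alpha-1)$-free, and $\alpha\ge(1-o(1))\lambda^{1/d}\ln\lambda$.
\end{theorem}

\subsection{The minimax exponent}

Combining Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:free} gives our main result.

\begin{theorem}\label{thm:main}
Let $\lambda$ be sufficiently large in terms of $d$, and let Assumption \ref{as:main} hold. For almost every $\theta^\circ$ and all sufficiently small $\delta>0$, there are $c,C,\eps_0,L_0$ such that for $\eps<\eps_0$ and $L\ge L_0$,
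\[
c\min\Big(1,\frac{\eps^{-2\alpha}}L\Big)\le\frac{\mathcal R(\eps,L)}{\eps^2}\le C\min\Big(1,\frac{\eps^{-2\beta}}L\Big).
\]
The integers $\alpha\le\beta$ depend only on $d$ and $\lambda$, and both equal $(1+o(1))\lambda^{1/d}\ln\lambda$.
\end{theorem}

The inequality $\alpha\le\beta$ follows by taking $L=\lceil\eps^{-2\alpha}\rceil$ and letting $\eps\to0$. In this local sense, an error below a sufficiently small fixed fraction of $\Delta$ requires $L\gtrsim\SRF^{2\alpha}$, and it is achieved with $L\asymp\SRF^{2\beta}$.

\section{Drifting versus fixed support}\label{sec:versus}

The results of \cite{LZGL} assume that the noise decreases as SRF grows, so we record the comparison at fixed noise. Suppose there is no drift. The debiased average of $y_\kappa\overline{y_0}$ then estimates the Fourier transform of the measure with mass $T_j$ at $\omega_j$, where the $T_j$ are the row sums of the amplitude covariance matrix. If these are bounded away from zero, the proof of Theorem \ref{thm:stab}(a) applies to this measure with the test polynomials $p_j(u)^2$ and $p_j(u)^2(u-\theta_j)$. The local exponent is therefore at most $2g+1\le2d\lambda^{1/d}+1$ for almost every shape. On the line it is at most $2\lambda-1$, and drift raises it to $(1+o(1))\lambda\ln\lambda$.

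The effect is already present for two sources on the line with real amplitudes. If $x=(-u,u)/h$ and $\theta=(0,h)$, then with $v=2\sigma+h$,
\[
\mu_1=u,\qquad\mu_2=uv,\qquad\mu_3=u(3v^2+h^2)/4 .
\]
The seven monomials of weight at most $3$ are linearly independent. By Theorem \ref{thm:lower}, the error for large $L$ is at least of order $\SRF^3/\sqrt L$, compared with at most $\SRF^2/\sqrt L$ without drift.

The following count is only a heuristic for the logarithm. For $d=1$ there are about $\lambda^{r+1}$ points $\xi_\theta(a,z)$, while a polynomial of degree $w$ in $r$ variables has about $w^r/r!$ coefficients. These balance at $w\approx(r/e)\lambda^{1+1/r}$. The minimum over $r$ is $\lambda\ln\lambda$, attained at $r=\ln\lambda$.

Equispaced clumps, which serve as the hard example for a fixed support in \cite{LZGL}, are exceptionally easy under drift. For $d=1$ and $\theta=(1,\dots,\lambda)$, take every $B_j$ to be $\prod_{n=1-\lambda}^{\lambda-2}(\xi_1-n)^2$. It vanishes to second order at $\xi_\theta(a,z)$ unless $a=1$ and $z_1=\lambda$, and $\Re J_j>0$. With $g=\lambda-1$, Theorem \ref{thm:stab} holds at this shape with $\beta=6\lambda-5$. The constants are not uniform over nearby shapes, so this is consistent with Theorem \ref{thm:main}.

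\section{Conclusion and discussion}

For one generic clump at fixed noise, unknown drift leaves the rate $1/\sqrt L$ intact but raises the local minimax exponent to $(1+o(1))\lambda^{1/d}\ln\lambda$.

Several questions remain. The exponents $\alpha$ and $\beta$ are shown to agree only to leading order. Our guarantee for the global estimator starts at more snapshots than the local one, and we do not know whether this is necessary. We have not tracked the constants in $\lambda$, $M$ and $\nu$, and we make no claim of computational efficiency. Several clumps, and noise that decreases with SRF, are not treated.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Lemmas \ref{lem:mom} and \ref{lem:poly}}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
For a polynomial $W$ in $y,\bar y$ and a fixed vector $v$, we have $\E W(v+e_\ell)=(e^{\nu^2D}W)(v)$. Hence $\E\hat W_\kappa$ is the average of $W_\kappa$ over the noiseless snapshots.

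The frequencies of the unconjugated factors of $W_\kappa$ sum to $K$, and so do those of the conjugated factors. Thus $s_\ell$ cancels. Expanding the unconjugated factors gives $\mathcal F\rho_{\theta,T^\eps}(\eps\kappa)$, where $T^\eps_{a,z,j}$ is the average over $\ell$ of
\[
x_{\ell,a}x_{\ell,j}\prod_ix_{\ell,z_i}\cdot\Big(\sum_n\overline{x_{\ell,n}}\Big)^{r+1}\sum_n\overline{x_{\ell,n}}\,e^{2\pi\ii\eps K\cdot(\theta_n-\theta_a)} .
\]
This is $T(x)_{a,z,j}+O(\eps)$. The summands of $\hat W_\kappa$ are independent with uniformly bounded moments of each order, so the bound on $\zeta$ follows from the Marcinkiewicz--Zygmund inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
Let $t$ be one scalar coordinate. On the union of the two supports it takes at most $m$ values, all with $|\eps t|\le1/25$. The numbers $Z=e^{-2\pi\ii\eps t}$ satisfy $|Z-1|\le1/2$ and $\log Z=-2\pi\ii\eps t$.

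Interpolate $(\log Z)^n$ at these nodes by a polynomial of degree less than $m$. Its coefficients are bounded in terms of $m$ and $n$, by Newton's formula and the Cauchy integral for divided differences over $|Z-1|=3/4$. Hence, on both supports,
\[
t^n=\sum_{k=0}^{m-1}c_ke^{-2\pi\ii k\eps t},\qquad\sum_k|c_k|\le C\eps^{-n}.
\]
Multiply these identities over the coordinates, and apply \eqref{eq:fit} to each monomial of $F$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stab}}

Write $\rho=\rho_{\theta,T}$ and $\hat\rho=\rho_{\hat\theta,\hat T}$, and denote points by $(\xi,u)\in(\R^d)^r\times\R^d$. We call the atoms of $\rho$ true points and those of $\hat\rho$ estimated points. Translating $\hat\theta$, or relabeling it together with $\hat T$, does not change $\hat\rho$.

\begin{proof}[Proof of part (a)]
Translate so that $v:=\hat\theta-\theta$ has $v_1=0$. Then $\|v\|\le2c$. For $j\ge2$, let
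\[
G_j=B_j(\xi)\,p_j(u+\theta_1)^2,\qquad F_j=G_j\cdot(u+\theta_1-\theta_j).
\]
Here $F_j$ has $d$ components, and all degrees are at most $\beta$.

By (i) and (ii), $G_j$ vanishes to second order at the true point indexed by $(a,z,n)$ unless $a=1$ and $n=j$. Therefore $\int G_j\,d\rho=J_j$ and $\int F_j\,d\rho=0$. At estimated points with $(a,n)\ne(1,j)$, both $G_j$ and $F_j$ are $O(\|v\|^2)$. At the remaining ones, $u+\theta_1-\theta_j=v_j$. Hence
\[
\int F_j\,d\hat\rho=v_j\int G_j\,d\hat\rho+O(\|v\|^2).
\]
By Lemma \ref{lem:poly}, the left side is $O(\eps^{-\beta}\zeta)$, and $\int G_j\,d\hat\rho=J_j+O(\eps^{-\beta}\zeta)$. Since $\|v\|$ is bounded,
\[
|J_j|\,\|v_j\|\le C\eps^{-\beta}\zeta+C\|v\|^2 .
\]
Take the maximum over $j$. For $c$ small the last term is absorbed, which gives $\|v\|\le C\eps^{-\beta}\zeta$.
\end{proof}

\begin{proof}[Proof of part (b)]
Put $\chi=\eps^{-2\beta}\zeta$ and $B=B_2$, and let
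\[
Q(u)=\Big(1-\sum_jp_j(u)\Big)^2+\sum_jp_j(u)^2\|u-\theta_j\|_2^2 .
\]
Then $Q$ vanishes at each $\theta_j$. If $Q(u)\le1/4$, some $|p_j(u)|$ is at least $1/(2\lambda)$, so $u$ is within $2\lambda\sqrt{Q(u)}$ of $\theta_j$.

We test with $B^2$, $B^2Q(u+\theta_1)$ and $B^2p_j(u+\theta_1)^2$. These are nonnegative and have degree at most $2\beta$, so their integrals against $\rho$ and $\hat\rho$ differ by $O(\chi)$. Recall that all entries of $T$ and $\hat T$ have real part at least $1/A$.

By (iii), $|B(\xi_\theta(1,z))|$ is bounded below for some $z$. Hence $\Re\int B^2d\rho$ and $\Re\int B^2p_j^2\,d\rho$ are bounded below for every $j$. For small $\chi$, it follows that $|B(\xi_{\hat\theta}(a,z'))|$ is bounded below for some $(a,z')$.

Next, $B^2Q$ vanishes at every true point, so it is $O(\chi)$ at every estimated point. Using the points $(a,z',n)$, we find $Q(\hat\theta_n-\hat\theta_a+\theta_1)=O(\chi)$ for all $n$. After translating $\hat\theta$, there is thus a map $\pi:[\lambda]\to[\lambda]$ with $\|\hat\theta_n-\theta_{\pi(n)}\|=O(\sqrt\chi)$.

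Suppose $j$ is not in the range of $\pi$. Then every estimated point is within $O(\sqrt\chi)$ of a true point at which $B^2p_j^2$ vanishes. This gives $\int B^2p_j^2\,d\hat\rho=O(\sqrt\chi)$, which is impossible for small $\chi$. So $\pi$ is a bijection. After relabeling, the argument of part (a) applies.
\end{proof}

\subsection{Preparation and proof of Theorem \ref{thm:anchor}}\label{pf:anchor}

We first construct one lattice configuration whose difference points impose almost independent interpolation conditions. We then show that this is incompatible with the absence of anchors. Set
\[
H:=(1+\eta)\lambda^{1/d},\qquad n:=\lceil H\sqrt r\,\rceil,
\]
\[
b_0:=\lfloor(1+\eta)drH\rfloor+2dn,\qquad b:=b_0+2n+1 .
\]
Then $b=(1+O(\eta))\lambda^{1/d}\ln\lambda$.

Given $\Gamma\subset\{0,\dots,n\}^d$, call $t\in\Gamma^r$ \emph{good} if its entries are distinct, $\sum_i|t_i|\le(1+\eta)drH$, and there is no $s\ne0$ with $t_i+s\in\Gamma$ for all $i$.

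\begin{lemma}\label{lem:good}
For large $\lambda$ there is such a set $\Gamma$, of size $N\ge(1+\eta/2)\lambda$, with at least $(1-r^{-3})N^r$ good tuples.
\end{lemma}

\begin{proof}
Include each $t\in\{0,\dots,n\}^d$ independently with probability $\pi_t=e^{-|t|/H}$. Then
\[
Z:=\sum_t\pi_t=H^d\big(1+O(e^{-\sqrt r})\big).
\]
By Chebyshev's inequality, $|N-Z|\le Z^{2/3}$ with probability $1-o(1)$. On this event, $N\ge(1+\eta/2)\lambda$ and $N^r\ge Z^r/2$.

Call an $r$-tuple \emph{typical} if
\begin{enumerate}[(1)]
\item $\big|\sum_i|t_i|-drH\big|\le\eta drH$;
\item $\min_it_{i,c}\le\eta H$ for each coordinate $c\in[d]$;
\item the differences $t_i-t_j$, $i\ne j$, are distinct.
\end{enumerate}
Suppose the $t_i$ are drawn independently from $\pi/Z$. Their coordinates are independent truncated geometric variables, with mean $H(1+o(\eta))$ and subexponential norm $O(H)$. By Bernstein's inequality, (1) fails with probability at most $2e^{-c\eta^2r}$. Property (2) fails with probability at most $de^{-c\eta r}$, and (3) with probability $O(r^4/Z)$. Each bound is below $r^{-5}$ for large $\lambda$. So the expected number of atypical tuples of distinct elements of $\Gamma$ is at most $3r^{-5}Z^r$.

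Now fix a typical $t$, and $s\ne0$ such that all $t_i+s$ lie in the box. By (2), each coordinate of $s$ is at least $-\eta H$. By (1),
\[
\sum_i|t_i+s|\ge(1-2\eta)drH .
\]
By (3), at most one of the points $t_i+s$ is itself an entry of $t$. Given that all $t_i$ lie in $\Gamma$, the probability that all $t_i+s$ do is therefore at most $e^{dn/H}e^{-(1-2\eta)dr}$. Summing over at most $(2n+1)^d$ shifts gives
\[
\lambda^{1-(1-2\eta)(1+4\eta)}e^{O(\sqrt r)}=\lambda^{-2\eta+8\eta^2}e^{O(\sqrt r)}\le r^{-5}.
\]

Thus the expected number of tuples of distinct elements of $\Gamma$ that are not good is at most $4r^{-5}Z^r$. By Markov's inequality, this number is at most $4r^{-4}Z^r$ with probability at least $1-1/r$. Tuples with a repeated entry form a fraction at most $r^2/N$, and $8r^{-4}+r^2/N\le r^{-3}$.
\end{proof}

\begin{lemma}\label{lem:interp}
The points $\xi=(t_1-t_0,\dots,t_r-t_0)$, with $t_0\in\Gamma$ and $t$ good, are distinct. Arbitrary values and gradients at these points can be interpolated by a polynomial of degree at most $b$.
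\end{lemma}

\begin{proof}
If two pairs $(t_0,t)$ give the same point, their tuples are translates of each other, so the pairs coincide by goodness.

All coordinates $\xi_{i,c}$ are integers in $[-n,n]$. For each $c\in[d]$, let $l_c=\min_i\xi_{i,c}$, attained at $i=i_c$. Define
\[
f_\xi(X)=\prod_{c=1}^d\Big[\prod_{\substack{|k|\le n\\k\ne l_c}}(X_{i_c,c}-k)\ \prod_{i=1}^r\prod_{k=l_c}^{\xi_{i,c}-1}(X_{i,c}-k)\Big].
\]
Since $\xi_{i,c}-l_c\le t_{i,c}$, its degree is at most $b_0$. Also $f_\xi(\xi)\ne0$.

Let $\xi'$ be another of the points, with minima $l'_c$, and suppose $f_\xi(\xi')\ne0$. Then $\xi'_{i_c,c}=l_c$, so $l_c'\le l_c$ for every $c$. If equality holds for all $c$, the last product forces $\xi'\ge\xi$ entrywise. Order the points by increasing $\sum_cl_c$, and break ties by decreasing $\sum_{i,c}\xi_{i,c}$. In either case $\xi'$ strictly precedes $\xi$. The matrix $(f_\xi(\xi'))$ is thus triangular and invertible, so values can be interpolated in degree $b_0$.

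Finally, multiply such an interpolant by $\prod_{|k|\le n}(X_{i,c}-k)$. The product vanishes at all the points. Its derivative in $X_{i,c}$ can be prescribed there, and its other first derivatives vanish. Adding such products corrects the gradients.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:anchor}]
Let $g=d(\lceil\lambda^{1/d}\rceil-1)$. The $p_j$ exist when $\theta$ consists of distinct points of a product grid with $\lceil\lambda^{1/d}\rceil$ points per side. So the evaluation matrix has full rank for almost every $\theta$, and the $p_j$ can be chosen continuously near such a shape.

Fix $j\ge2$. Let $\mathcal S$ be the space of polynomials on $(\R^d)^r$ of degree at most $b$ that are symmetric in the $r$ vector variables. For a tuple $\psi$ of points of $\R^d$, let $E_\psi(a,z)$ be the functional on $\mathcal S$ that evaluates at $\xi_\psi(a,z)$. The \emph{jet} at $(a,z)$ consists of this functional and the $dr$ first partial derivatives there. Let $U(\psi)$ be the span of all jets with base $a\ne1$, and put
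\[
J_\theta:=\sum_{z\in[\lambda]^r}T^\circ_{1,z,j}\,E_\theta(1,z).
\]

Whether $J_\theta\in U(\theta)$ is decided by the ranks of two matrices whose entries are polynomials in $\theta$. Off a proper algebraic set, both ranks are constant. If $J_\theta\notin U(\theta)$ there, then some $B_j\in\mathcal S$ satisfies (ii) and (iii). It can be taken real, since the jets are real, and locally continuous in $\theta$, since the rank is constant. Property (iii) then persists for $T$ near $T^\circ$. It remains to rule out the alternative,
\begin{equation}\label{eq:bad}
J_\theta\in U(\theta)\quad\text{for almost every }\theta .
\end{equation}

\emph{Step 1: isolating one term.} Assume \eqref{eq:bad}. Add new points $\theta'_2,\dots,\theta'_{r+1}$, and let $\psi=(\theta,\theta')$. For $I\subset\{2,\dots,r+1\}$, let $\theta^I$ be $\theta$ with $\theta_i$ replaced by $\theta_i'$ for $i\in I$. For almost every $\psi$, each $J_{\theta^I}$ lies in $U(\theta^I)\subset U(\psi)$.

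In the sum $\sum_I(-1)^{|I|}J_{\theta^I}$, every term whose $z$ omits one of $2,\dots,r+1$ cancels. The remaining $z$ are the permutations of $z^*=(2,\dots,r+1)$, and by symmetry they contribute equally. Since $T^\circ_{1,z^*,j}\ne0$, we obtain
\begin{equation}\label{eq:box}
\sum_I(-1)^{|I|}E_{\theta^I}(1,z^*)\in U(\psi).
\end{equation}

\emph{Step 2: many functionals are redundant.} Take $N$ from Lemma \ref{lem:good}. For almost every $\psi\in(\R^d)^N$, relation \eqref{eq:box} holds for every ordered choice of $\lambda+r$ of its points. List the jets at $(a,z)$ for all $a\in[N]$ and all multisets $z$ of $r$ indices from $[N]$. With $P=N^{r+1}/r!$, the list has length
\[
(dr+1)N\binom{N+r-1}r=(dr+1)P\big(1+O(r^2/N)\big).
\]
Call $E_\psi(a,z)$ \emph{marked} if $a\ge\lambda+r$ and $z$ consists of distinct indices in $\{r+1,\dots,a-1\}$.

Given a marked $E_\psi(a,z)$, apply \eqref{eq:box} with the following choice. The base $\theta_1$ is $\psi_a$. The points $\theta_2,\dots,\theta_{r+1}$ are $\psi_1,\dots,\psi_r$, and the new points are $\psi_{z_1},\dots,\psi_{z_r}$. The remaining $\lambda-r-1$ points have unused indices below $a$, which is possible because $a\ge\lambda+r$.

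One term of the sum is $\pm E_\psi(a,z)$. Every other term involves an index at most $r$, so it is unmarked. The space on the right side is spanned by jets with base less than $a$. By induction on $a$, every marked functional lies in the span of the unmarked members of the list.

The number of marked functionals is
\[
\binom{N-r}{r+1}-\binom{\lambda-1}{r+1}=(1-o(1))\frac P{r+1},
\]
because $(\lambda/N)^{r}\le(1+\eta/2)^{-r}\to0$. So for almost every $\psi$, the rank of the list is at most
\begin{equation}\label{eq:rank}
(dr+1)P-(1-o(1))\frac P{r+1}.
\end{equation}
The same bound then holds for every $\psi$, since the rank cannot exceed its generic value.

\emph{Step 3: a contradiction.} Let $\psi$ enumerate the set $\Gamma$ of Lemma \ref{lem:good}. Permutations of the $r$ variables act freely on the points of Lemma \ref{lem:interp}, and there are at least $(1-r^{-3})P$ orbits. Prescribe a jet at one point of each orbit, extend it by symmetry, interpolate, and average over permutations. The result lies in $\mathcal S$ and has the prescribed jets. Hence the rank of the list is at least
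\[
(dr+1)(1-r^{-3})P=(dr+1)P-O(P/r^2).
\]
For large $\lambda$, this contradicts \eqref{eq:rank}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Take $\theta^\circ$ as in Theorem \ref{thm:anchor}. Uniformly over $\mathcal N_\delta$, Lemma \ref{lem:mom} gives
\[
\|T^\eps-T^\circ\|\le\|T(x^\circ)-T^\circ\|+C\delta+C\eps .
\]
For small $\delta,\eps$ and large $L$, the pair $(\eps\theta,T^\eps)$ is therefore feasible, and Theorem \ref{thm:stab} applies with uniform constants.

For the local estimator, $\|\hat\theta-\theta\|\le2\delta$. Part (a) and $\E\zeta^2\le C/L$ bound the risk by $C\eps^{2-2\beta}/L$. The risk is also at most $(2\delta\eps)^2$.

For the global estimator, part (b) gives the same bound on the event $\zeta\le c\eps^{2\beta}$. Since $\E\zeta^{10}\le CL^{-5}$ and $L\ge\eps^{-5\beta}$, the complementary event has probability at most $C\eps^{-20\beta}L^{-5}\le C/L$. There we use $\md_0\le1$.
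\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We compare the shapes $\theta^\tau=(1+\tau)\theta^\circ$ and $\theta^\circ$, with priors on the amplitudes and drifts.

\emph{Step 1: matching moments.} Fix $\ell$. Let $(u,\sigma)$ be uniform on
\[
\mathcal B=\Big\{u\in\K^\lambda:\sum_ju_j=0,\ \|u\|\le\delta\Big\}\times[-\delta,\delta]^d ,
\]
and write $\E_{\mathcal B}$ for the expectation. Let $f_\tau(u,\sigma)$ be the vector of all monomials of weight at most $w$, including $1$, in the real coordinates of $\mu_q(\theta^\tau,x_\ell^\circ+u,\sigma)$.

The entries of $f_0$ are linearly independent on $\mathcal B$. Indeed, a polynomial relation on $\mathcal B$ holds for all $\sigma$ and all $u$ with sum zero. Replace $u$ by $tu$ and take the leading coefficient in $t$. This shows that the homogeneous part of highest ordinary degree vanishes at $\mu_q(\theta^\circ,u,\sigma)$, contrary to $w$-freeness.

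By compactness, $G_\tau=\E_{\mathcal B}f_\tau f_\tau^\top$ has a bounded inverse for $0\le\tau\le\tau_0$, uniformly over $x_\ell^\circ$ in a bounded set. Define
\[
h_\tau=f_\tau^\top G_\tau^{-1}\,\E_{\mathcal B}(f_0-f_\tau).
\]
Then $h_\tau$ is smooth in $\tau$, $h_0=0$, and
\begin{equation}\label{eq:match}
\E_{\mathcal B}\big[(1+h_\tau)f_\tau\big]=\E_{\mathcal B}f_0 .
\end{equation}
Decrease $\tau_0$ so that $|h_\tau|\le1/2$ and $\|\theta^\tau-\theta^\circ\|\le\delta$. The constant entry of \eqref{eq:match} shows that $1+h_\tau$ is a probability density.

Under hypothesis $\tau$, the shape is $\theta^\tau$, and we set $x_\ell=x_\ell^\circ+u$ and $s_\ell=\eps\sigma$. The pair $(u,\sigma)$ is drawn with density $1+h_\tau$, independently for each $\ell$. This prior is supported in $\mathcal N_\delta$, and $\|s_\ell\|\le\delta\eps$.

\emph{Step 2: comparing the laws of a snapshot.} The noiseless snapshot equals $(\sum_jx^\circ_{\ell,j})\phi(0)+v$, where
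\[
v=\sum_{q\ne0}\eps^{|q|}\mu_q\,\frac{\partial^q\phi(0)}{q!}.
\]
The first term does not depend on $\tau$, and we subtract it. The density of what remains, relative to the law of the noise, is
\[
R(y;\eps,\tau)=\E_{\mathcal B}\Big[(1+h_\tau)\exp\frac{2\Re(v^*y)-\|v\|_2^2}{\nu^2}\Big].
\]
This is smooth in $(\eps,\tau)\in[0,1]\times[0,\tau_0]$. Each fixed partial derivative is bounded by $Ce^{C\|y\|}$, and $R\ge C^{-1}e^{-C\|y\|}$.

The coefficient of $\eps^n$ in the exponential is a combination of monomials of weight $n$, with coefficients depending only on $y$, $M$ and $\nu$. By \eqref{eq:match}, $\partial_\tau\partial_\eps^nR(y;0,\tau)=0$ for all $n\le w$. Taylor's theorem in $\eps$, followed by integration in $\tau$, gives
\[
|R(y;\eps,\tau)-R(y;\eps,0)|\le C\tau\eps^{w+1}e^{C\|y\|}.
\]
So the $\chi^2$ divergence for one snapshot is at most $C\tau^2\eps^{2w+2}$. The Kullback--Leibler divergence for all $L$ snapshots is at most $CL\tau^2\eps^{2w+2}$.

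\emph{Step 3: two hypotheses.} Choose $\tau=c\min(1,\eps^{-w-1}L^{-1/2})$, with $c$ so small that $\tau\le\tau_0$ and the total variation distance is at most $1/2$. The diameters of two sets differ by at most twice their $\md_0$ distance. Hence, for small $\eps$,
\[
\md_0(\eps\theta^\tau,\eps\theta^\circ)\ge\eps\tau\operatorname{diam}(\theta^\circ)/2 .
\]
Le Cam's two-point argument \cite[Chapter 2]{tsy} gives $\mathcal R\ge c\,\eps^2\tau^2$.

For the last assertion, apply an additional independent uniform translation to each snapshot. This preserves the law of the noise and cannot increase the divergence. It makes the drifts i.i.d.\ uniform and independent of the amplitudes.
\end{proof}

\subsection{Preparation and proof of Theorem \ref{thm:free}}\label{pf:free}

\begin{lemma}\label{lem:univ}
As $w\to\infty$, there is a $w$-universal set of size at most $(1+o(1))\big(w/(d\ln w)\big)^d$.
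\end{lemma}

\begin{proof}
Let
\[
h=\Big\lceil\frac w{\ln^2w}\Big\rceil,\qquad\gamma=\frac{d\ln w-(2d+8)\ln\ln w}w .
\]
Include each $t\in\{0,\dots,w+h\}^d$ in $\Gamma$ independently with probability $\exp(-\gamma\sum_c(t_c-2h)_+)$. Then $\Gamma$ contains $\{0,\dots,2h\}^d$, and its expected size is at most $(2h+1+1/\gamma)^d$.

Let $X\subset\Z_{\ge0}^d$ have $\sum_{t\in X}|t|\le w$, and put $X'=X\setminus\{0,\dots,h\}^d$. This set has at most $\ln^2w$ elements. For every $s\in\{0,\dots,h\}^d$, the point $s$ and the set $(X\setminus X')+s$ lie in $\Gamma$. Moreover, $X'+s\subset\Gamma$ with probability at least $e^{-\gamma w}$.

Assume $X'$ is nonempty. Each translate of $X'$ meets at most $\ln^4w$ translates, so we can greedily choose at least $h^d/\ln^4w$ shifts whose translates are disjoint. The corresponding events are independent. They all fail with probability at most
\[
\exp\big(-e^{-\gamma w}h^d/\ln^4w\big)\le\exp(-\ln^4w).
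\]
There are $\exp(O(\ln^3w))$ possible sets $X'$. So $\Gamma$ fails to be $w$-universal with probability $o(1/\ln w)$.

By Markov's inequality, the size of $\Gamma$ is at most $1+1/\ln w$ times its mean with probability at least $1/(1+\ln w)$. Hence some outcome has both properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Fix $\delta'\in(0,1)$ and take $w=\lfloor(1-\delta')\lambda^{1/d}\ln\lambda\rfloor$. For large $\lambda$ we have $d\ln w\ge\ln\lambda$, so Lemma \ref{lem:univ} provides a $w$-universal set with at most $\lambda$ elements. This proves the bound on $\alpha$.

Now let $w=\alpha-1$. Being $w$-free means that finitely many polynomials in $(x,\sigma)$, whose coefficients are polynomials in $\theta$, are linearly independent. It is therefore enough to exhibit one $w$-free $\theta$, and repeated points are allowed. Let $\theta$ enumerate a $w$-universal set.

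Suppose a nonzero polynomial of weight at most $w$ vanishes for all $\sigma$ and all $x$ with sum zero. By scaling $x$, so does each homogeneous part. We may thus assume it is homogeneous of some ordinary degree $n\ge1$. Let $\widetilde P$ be its symmetric $n$-linear form.

Take $t_1,\dots,t_n\in\Z_{\ge0}^d$ with $\sum_i|t_i|\le w$. By universality, some translate of $\theta$ contains $0,t_1,\dots,t_n$. So the polynomial vanishes on the moments of every $\K$-valued measure of total mass zero on these points. These moment sequences form a real vector space. It contains $c_i(t_i^q)_{q\ne0}$, obtained by placing $c_i$ at $t_i$ and $-c_i$ at $0$. Here $c_i=1$ if $\K=\R$, and $c_i\in\{1,\ii\}$ if $\K=\C$. By polarization,
\[
\widetilde P\big(c_1(t_1^q)_q,\dots,c_n(t_n^q)_q\big)=0 .
\]
The left side is a polynomial of degree at most $w$ in $(t_1,\dots,t_n)\in\R^{dn}$. It vanishes at all nonnegative integer points with coordinate sum at most $w$. This set is unisolvent for degree $w$, by Newton interpolation, so the polynomial is zero. As the $c_i$ vary, its coefficients run through all entries of $\widetilde P$. Hence $\widetilde P=0$, a contradiction.
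\end{proof}

\end{document}
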